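\documentclass[aps,pra,onecolumn]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}

\begin{document}
\title{Quantum state estimation with nonadaptive collective measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the efficiency limit of nonadaptive measurements that act on $k$ copies of a $d$-level system at a time, with the Bures distance as the figure of merit. The limit is an explicit function of $k$ and the spectrum, up to factors that depend only on $d$, and one measurement attains it for all states. For $N$ copies in total and $k\geq d$, the best worst-case infidelity is of order $N^{-\alpha}[k+k\ln(N/k)]^{\alpha-1}$, where $\alpha=2^{d-2}/(2^{d-1}-1)=1,\frac23,\frac47,\ldots$. The same law holds for states of rank at most $r\geq2$, with $r$ in place of $d$. Thus two-copy measurements can replace adaptivity for a qubit, whereas for a qutrit the scaling $1/N$ already requires a joint measurement on a constant fraction of all copies. On average the situation is different: for the Bures and Hilbert-Schmidt priors, the scaling $1/N$ is attainable if and only if $k\geq d$.
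\end{abstract}
\maketitle

\section{Introduction}

The simplest way to estimate a quantum state is to fix all measurements in advance. How much efficiency does this cost? For measurements on individual copies, Zhu \cite{Zhu14} showed that the covariant measurement is the best nonadaptive choice on average over unitarily equivalent states, and that even its scaled mean-square Bures distance (MSB) diverges at the boundary of the state space. With $N$ copies, the divergence shows up as a slow decay of the infidelity. Standard qubit tomography gives $N^{-1/2}$ in the worst case \cite{Mahler13} and $N^{-3/4}$ for the Bures prior \cite{Bagan04}; see Ref.~\cite{Haah17} for lower bounds in higher dimensions.

Reference~\cite{Zhu14} points to two remedies, adaptive measurements and collective measurements. Adaptive single-copy measurements recover the scaling $1/N$ up to logarithms \cite{Chen23}, and a joint measurement on all $N$ copies recovers it as well \cite{Haah17,Acharya17,PSW25,PSTW25}. For a qubit, much less is needed. Zhu and Hayashi \cite{ZhuH18} showed that a fixed measurement on two copies has the same finite scaled MSB for all states, and this measurement has been realized experimentally \cite{Hou18}. In higher dimensions, their measurements are optimal for pure states and for the completely mixed state. Can a measurement on a few copies replace adaptivity in every dimension? If so, how many copies are needed, and if not, what is the efficiency limit?

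The effect of the number $k$ of jointly measured copies is now well understood for the trace distance \cite{Chen24,PSW25,Keskin26,Nayak26}. There $k$ affects only the dependence on the dimension and rank, and adaptivity does not help in the worst case. Fixed single-copy measurements are also known to be nearly optimal for pure and for well-conditioned low-rank models \cite{Zhou25}. These results do not answer our questions, which turn out to be governed by states with eigenvalues on many different scales. To our knowledge, even for a qutrit and $k=3$, the worst-case infidelity was known only to lie between $1/N$ and $N^{-1/2}$.

In this paper we answer these questions for all $d$ and $k$. We find the least scaled MSB of nonadaptive measurements for every spectrum, as well as the minimax and Bayesian errors at finite $N$. The qubit is exceptional. For $d\geq3$, no fixed $k$ removes the divergence found in Ref.~\cite{Zhu14}. The exponent of the worst-case error jumps at $k=d$ from $1/2$ to $2^{d-2}/(2^{d-1}-1)$ and stays there for every larger fixed $k$. The divergence does become integrable at $k=d$, so that $d$ copies are necessary and sufficient for the scaling $1/N$ on average. Our upper and lower bounds match, including logarithms, up to factors that depend only on $d$. We do not determine these factors.

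Section~\ref{sec:results} states the results and illustrates them in low dimensions. Section~\ref{sec:lower} bounds the information provided by an arbitrary nonadaptive measurement. Section~\ref{sec:upper} constructs a measurement and an estimator that meet this bound. Section~\ref{sec:rates} derives the worst-case and average errors, and Sec.~\ref{sec:summary} concludes. The longer proofs are in the appendices.

\section{\label{sec:results}Efficiency limit of nonadaptive measurements}

In this section we introduce the figures of merit and a single function of the spectrum that controls all of them.

\subsection{Setting}

Fix $d\geq2$. The positive constants $c,C$, and those implicit in $\lesssim$, $\gtrsim$, and $\asymp$, depend only on $d$. Relations between vectors are understood entrywise. A scalar added to a vector is added to each entry, and a scalar added to an operator stands for a multiple of the identity. The state $\rho$ has eigenvalues $\lambda_1\geq\cdots\geq\lambda_d$ and eigenvectors $\ket1,\ldots,\ket d$.

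A \emph{nonadaptive $k$-copy scheme} divides $N\geq k$ copies of $\rho$ into blocks of at most $k$ copies and performs a generalized measurement on each block. The blocks and measurements may differ and may be chosen jointly at random, but they may not depend on the outcomes of other blocks. The estimator $\hat\rho$ is an arbitrary state-valued function of all the data. Sums over outcomes are read as integrals when necessary.

The Bures distance between positive operators is
\begin{equation}
B(S,T)=\min\{\|A-A'\|_{\mathrm{HS}}:\ AA^\dag=S,\ A'A'^\dag=T\},
\end{equation}
where $A,A'$ may have any common number of columns. For states, $B^2$ lies between the infidelity and twice the infidelity. It is the squared geodesic distance of the metric $g/2$ \cite{Hubner92,Bhatia19}, where
\begin{equation}\label{eq:g}
g_T(\Delta)=\sum_{a,b}\frac{|\Delta_{ab}|^2}{t_a+t_b}=\sup_{O=O^\dag}\bigl\{2\tr(O\Delta)-2\tr(TO^2)\bigr\}.
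\end{equation}
Here the entries refer to an eigenbasis of $T$, with eigenvalues $t_a$, and terms $0/0$ are omitted. The quantum Fisher information is $2g_\rho$.

The \emph{risk} of a scheme at $\rho$ is $\E B^2(\rho,\hat\rho)$. If one measurement on $k$ copies, with Fisher information $I_\rho$, is repeated, then the large-sample figure of merit is the \emph{scaled MSB} $\frac k2\operatorname{Tr}(g_\rho I_\rho^{-1})$. Both $g_\rho$ and $I_\rho$ are regarded as quadratic forms on traceless Hermitian operators.

\subsection{Main results}

Write $\Lambda(t)=1-\ln t$. For $y_1\geq\cdots\geq y_d>0$, put $y_{d+1}=y_d$ and define
\begin{equation}
\phi_j(y)=y_1\cdots y_{j-1}\,\frac{y_d}{y_j}\,L_j,\qquad L_j=\Lambda(y_{j+1}/y_j).
\end{equation}
The same definition is used for shorter vectors. The \emph{efficiency function} is
\begin{equation}\label{eq:Phi}
\Phi_k(\lambda)=\sum_{j=1}^{\kappa}\phi_j(x),\qquad \kappa=\min\{k,d\},\qquad x_i=\min\{1,k\lambda_i\}.
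\end{equation}
The function $t\Lambda(t)$ increases from 0 to 1 on $(0,1]$. Hence $\phi_j(y)\leq y_1\cdots y_{j-1}$, and $\phi_j(y+t)$ is nondecreasing in $t\geq0$. In addition, $y\asymp y'$ implies $\phi_j(y)\asymp\phi_j(y')$. These three facts are used throughout.

\begin{theorem}\label{thm:local}
Let $k\geq1$. For any measurement on $k$ copies and any full-rank spectrum $\lambda$, the scaled MSB averaged over states with spectrum $\lambda$ is $\gtrsim1/\Phi_k(\lambda)$. Conversely, there is a measurement $M_k$ on $k$ copies for which
\begin{equation}\label{eq:local}
I_\rho\gtrsim k\,\Phi_k(\lambda)\,g_\rho
\end{equation}
at every full-rank state, so that its scaled MSB is $\lesssim1/\Phi_k(\lambda)$.
\end{theorem}

Let $\mathcal R_r(N,k)$ be the minimax risk of nonadaptive $k$-copy schemes over states of rank at most $r$.

\begin{theorem}\label{thm:minimax}
For all $1\leq k\leq N$,
\begin{equation}\label{eq:variational}
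\mathcal R_d(N,k)\asymp\sup_\lambda\,\min\Bigl\{\lambda_d,\frac1{N\Phi_k(\lambda)}\Bigr\},
\end{equation}
where the supremum is over full-rank spectra. If $2\leq r\leq d$ and $r\leq k\leq N$, then
\begin{equation}\label{eq:rate}
\mathcal R_r(N,k)\asymp\frac1{N^{\alpha_r}\,[k+k\ln(N/k)]^{1-\alpha_r}},\qquad\alpha_r=\frac{2^{r-2}}{2^{r-1}-1}.
\end{equation}
If $k\leq r-2$, then $\mathcal R_r(N,k)\asymp N^{-1/2}$. If $k=r-1$, then $[N\ln(2N)]^{-1/2}\lesssim\mathcal R_r(N,k)\lesssim N^{-1/2}$.
\end{theorem}

In particular, for $r\geq3$, the product $N\mathcal R_r(N,k)$ stays bounded if and only if $N/k$ does.

\begin{theorem}\label{thm:Bayes}
For $N\geq\max\{k,16\}$, the least average risk of nonadaptive $k$-copy schemes has the following order.
\begin{center}
\begin{tabular}{lccc}
\hline\hline
Prior&\quad$k\leq d-2$\quad&\quad$k=d-1$\quad&\quad$k\geq d$\quad\\
\hline
Bures&$N^{-3/4}$&$(N\ln N)^{-3/4}$&$N^{-1}$\\
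Hilbert-Schmidt&$N^{-1}\ln N$&$N^{-1}\ln\ln N$&$N^{-1}$\\
\hline\hline
\end{tabular}
\end{center}
\end{theorem}

\subsection{Illustration with the qubit and qutrit}

For a qubit, $\Phi_1\asymp\lambda_2\Lambda(\lambda_2)$ and $\Phi_2\asymp1$. These expressions agree with the divergence computed in Ref.~\cite{Zhu14} and with the constant scaled MSB of Ref.~\cite{ZhuH18}. Reference~\cite{Zhu14} also considers a rank-$r$ projector state mixed with white noise of weight $\epsilon$. For fixed $k$ and $\epsilon\to0$, Theorem~\ref{thm:local} gives a scaled MSB of order $1/\epsilon$ if $k<r$, of order $1/[\epsilon\Lambda(\epsilon)]$ if $k=r$, and of order 1 if $k>r$.

This family suggests that $d$ copies always suffice, but it misses the hardest states. For a qutrit,
\begin{equation}
\Phi_3(\lambda)\asymp\lambda_2+\frac{\lambda_3}{\lambda_2}\Lambda\Bigl(\frac{\lambda_3}{\lambda_2}\Bigr).
\end{equation}
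The two terms describe two ways of detecting $\lambda_3$. Three copies are found in the antisymmetric state with probability $\lambda_1\lambda_2\lambda_3$, which reveals $\lambda_3$ once it exceeds $1/(N\lambda_2)$. Antisymmetric pairs occur about $N\lambda_2$ times, and each serves as one copy of the qubit formed by the two weak levels. Apart from a logarithm, they reveal $\lambda_3$ once it exceeds $\sqrt{\lambda_2/N}$. At $\lambda_2=N^{-1/3}$ both thresholds equal $N^{-2/3}$. Theorem~\ref{thm:minimax} shows that no measurement on a bounded number of copies improves this exponent.

\section{\label{sec:lower}Limitation of nonadaptive measurements}

In this section we bound the information that any measurement provides about the smallest eigenvalue when the eigenbasis is Haar random.

\subsection{Fisher information about the smallest eigenvalue}

The main estimate is the following lemma, proved in Appendix~\ref{app:info}.

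\begin{lemma}\label{lem:info}
Let $m\leq d$ and $Y=\diag(y_1,\ldots,y_m)$, with $d\geq y_1\geq\cdots\geq y_m>0$. Let $\Pi\geq0$ act on $(\mathbb C^m)^{\otimes l}$, $l\geq1$, and put $p=\tr[\Pi(U^\dag YU)^{\otimes l}]$ with $U$ Haar random. Then
\begin{equation}
\E_U\frac{(\partial p/\partial y_m)^2}{p}\leq\frac{C^l\tr\Pi}{y_m}\sum_{j\leq\min\{l,m\}}\phi_j(y).
\end{equation}
\end{lemma}

The factor $C^l$ is harmless even for large blocks, because few copies in a block occupy the levels with $\lambda_i\lesssim1/k$.

\begin{lemma}\label{lem:block}
Let $\rho$ have full rank, and let $\Delta=\ket d\bra d-\rho$. For any measurement on $k'\leq k$ copies, the average of $I_\rho(\Delta)$ over the eigenbasis is $\lesssim k'\Phi_k(\lambda)/\lambda_d$.
\end{lemma}

\begin{proof}
Let $s$ be the number of indices with $k\lambda_i\geq d$. If $s=d$, then $\Phi_k\geq1$, and the claim follows from $I_\rho(\Delta)\leq2k'g_\rho(\Delta)\leq k'/\lambda_d$.

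Otherwise, put $m=d-s$ and $Y=k\diag(\lambda_{s+1},\ldots,\lambda_d)$. Condition on the first $s$ eigenvectors. Then $\rho=\rho_0\oplus U^\dag YU/k$, with $\rho_0$ fixed and $U$ Haar random in dimension $m$. Expand $\rho^{\otimes k'}$ according to the set $J$ of copies in the second summand. The probability of outcome $\xi$ becomes
\begin{equation}
p_\xi=\sum_Jk^{-|J|}\tr\bigl[\Pi_{\xi,J}(U^\dag YU)^{\otimes|J|}\bigr],\qquad\Pi_{\xi,J}\geq0,\qquad\sum_\xi\Pi_{\xi,J}=(\tr\rho_0)^{k'-|J|}\leq1.
\end{equation}
The derivative of $p_\xi$ along $\Delta$ is $k\,\partial p_\xi/\partial y_m-k'p_\xi$. Consequently $I_\rho(\Delta)=k^2\sum_\xi(\partial p_\xi/\partial y_m)^2/p_\xi-k'^2$. The function $(u,p)\mapsto u^2/p$ is subadditive, and the empty set contributes nothing to the derivative. We may therefore apply Lemma~\ref{lem:info} to each nonempty $J$. Here $\phi_j(y)\asymp\phi_{s+j}(x)$. Only indices $s+j\leq\kappa$ occur, since $s>0$ forces $k\geq d$. We obtain
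\begin{equation}
\E_UI_\rho(\Delta)\lesssim\frac{k^2\Phi_k(\lambda)}{k\lambda_d}\sum_{l\geq1}\binom{k'}l\frac{(Cd)^l}{k^l}\leq\frac{k'\Phi_k(\lambda)}{\lambda_d}\sum_{l\geq1}\frac{(Cd)^l}{l!},
\end{equation}
which proves the claim.
\end{proof}

The scaled MSB is at least $kg_\rho(\Delta)/[2I_\rho(\Delta)]$, and $g_\rho(\Delta)\geq1/(8\lambda_d)$. Lemma~\ref{lem:block} and Jensen's inequality now give the first half of Theorem~\ref{thm:local}.

\subsection{Finite samples}

The next lemma applies to all estimators, biased or not. Let $\bar{\mathcal R}(\lambda)$ be the risk of a given nonadaptive $k$-copy scheme, averaged over states with spectrum $\lambda$.

\begin{lemma}\label{lem:two}
Let $0<\tau\leq\lambda_d/2$ and $\lambda'=(\lambda_1,\ldots,\lambda_{d-1},\lambda_d-\tau)/(1-\tau)$. If $N\tau^2\Phi_k(\lambda)\leq c\lambda_d$ with $c$ sufficiently small, then $\bar{\mathcal R}(\lambda)+\bar{\mathcal R}(\lambda')\gtrsim\tau^2/\lambda_d$.
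\end{lemma}

\begin{proof}
Consider the path $\rho_u=(\rho-u\ket d\bra d)/(1-u)$ for $0\leq u\leq\tau$. Its spectrum stays $\asymp\lambda$, and its velocity is $\dot\rho_u=(\rho_u-\ket d\bra d)/(1-u)$. Let $H^2(p,p')=\int(\sqrt p-\sqrt{p'})^2$ denote the squared Hellinger distance. For one block, the outcome distributions at the two endpoints satisfy $H^2\leq\frac\tau4\int_0^\tau I_{\rho_u}(\dot\rho_u)\,\rmd u$.

Given the choice of measurements, the blocks are independent, and $H^2$ is subadditive over them. This choice is independent of the eigenbasis. By Lemma~\ref{lem:block}, the average of $H^2$ for the complete data is thus $\lesssim N\tau^2\Phi_k(\lambda)/\lambda_d$, which is at most $1/4$ for small $c$. The total variation distance is at most $H$, so the two distributions have average overlap $\int\min\{p,p'\}\geq1/2$. Finally, every estimate satisfies
\begin{equation}
B^2(\rho,\hat\rho)+B^2(\rho_\tau,\hat\rho)\geq\tfrac12B^2(\rho,\rho_\tau)\geq\tfrac12\bigl(\sqrt{\lambda_d}-\sqrt{\lambda'_d}\bigr)^2\gtrsim\tau^2/\lambda_d.
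\end{equation}
Integration against $\min\{p,p'\}$ completes the proof.
\end{proof}

\section{\label{sec:upper}Optimal measurement and reconstruction}

In this section we construct $M_k$ and an estimator whose risk is controlled by $\Phi_k$ at every state. We use the following properties of the Bures distance, derived in Appendix~\ref{app:Bures}:
\begin{gather}
B(KSK^\dag,KTK^\dag)\leq\|K\|B(S,T),\qquad B^2(S,S+t)\leq dt,\qquad S\leq2T+2B^2(S,T),\label{eq:B1}\\
g_{S+T}(S-T)\leq B^2(S,T)\leq4g_{S+T}(S-T).\label{eq:B2}
\end{gather}
In addition, if $R,R'\geq0$ and $0<T_*\leq4(1+R)$, then
\begin{equation}\label{eq:B3}
B^2(R,R')\lesssim B^2(1+R,1+R')+B^2\bigl(T_*^{-1/2}RT_*^{-1/2},\,T_*^{-1/2}R'T_*^{-1/2}\bigr).
\end{equation}

\subsection{Covariant measurements on antisymmetric subspaces}

For a $j$-dimensional subspace $W\subseteq\mathbb C^d$, let $\ket W$ be the Slater determinant of an orthonormal basis of $W$. The operators $\binom dj\ket W\bra W\,\rmd W$, with $\rmd W$ the normalized Haar measure, form a measurement on the antisymmetric subspace of $j$ copies. We complete it with a failure outcome and call it the \emph{level-$j$ measurement}. Level 1 is the covariant measurement of Ref.~\cite{Zhu14}, and Slater determinants on two copies were used in Ref.~\cite{ZhuH18}.

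For $X\geq0$ we have $\bra WX^{\otimes j}\ket W=\det X_W$, where $X_W$ is the compression of $X$ to $W$. At level 0 this quantity is 1. Define
\begin{equation}
h_j^2(X,X')=\int\Bigl(\sqrt{\det X_W}-\sqrt{\det X'_W}\Bigr)^2\rmd W,\qquad h^2=\sum_{j=1}^\kappa h_j^2.
\end{equation}
Let $\mathcal X_r$ be the set of operators $0\leq X\leq4$ of rank at most $r$. The following counterpart of Lemma~\ref{lem:info} is proved in Appendix~\ref{app:stable}.

\begin{lemma}\label{lem:stable}
Let $X,X'\in\mathcal X_d$ and $\delta=B^2(X,X')>0$, and let $z$ be the ordered spectrum of $X$. Then
\begin{equation}
h^2(X,X')\gtrsim\delta\sum_{j\leq\kappa}\phi_j(z+\delta).
\end{equation}
\end{lemma}

Let $P_X$ be the distribution of pairs $(j,W)$, $0\leq j\leq\kappa$, with density proportional to $\det X_W$. On $\mathcal X_d$ the normalization is $\asymp1$, and it is the reciprocal of the probability of $j=0$. Therefore $H(P_X,P_{X'})\asymp h(X,X')$.

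From $\nu$ independent samples of $P_X$ with $X\in\mathcal X_r$, one can construct $\hat X\in\mathcal X_r$ such that
\begin{equation}\label{eq:LeCam}
\E h^2(X,\hat X)\lesssim1/(\nu+1).
\end{equation}
This follows from a theorem of Le Cam and Birg\'e \cite{LeCam73,Birge83}. Suppose that, for every $\epsilon$, each Hellinger ball of radius $\epsilon$ in a family of distributions contains at most $D$ points that are $\epsilon/2$ apart. Then some estimator has $\E H^2\leq C\ln(2D)/(\nu+1)$ throughout the family.

We apply the theorem to all probability densities of the form $(j,W)\mapsto\bra WZ_j\ket W$ with $Z_j$ Hermitian. This family is convex and has dimension at most $4^d$. Since $H^2$ is convex in each argument, a ball $\mathcal B$ of radius $\epsilon$ is convex, and for $P\in\mathcal B$ the subset $0.99P+0.01\mathcal B$ lies within distance $\epsilon/5$ of $P$. These subsets are disjoint for points that are $\epsilon/2$ apart, so comparison of volumes gives $D\leq100^{4^d}$. Passing to a nearest $P_{\hat X}$ at most doubles the distance, which proves Eq.~\eqref{eq:LeCam}.

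\subsection{\label{sec:Mk}The measurement $M_k$}

Let $k_0\geq2d+4$ be a constant to be specified. For $k<k_0$, the measurement $M_k$ chooses $j\in\{0,\ldots,\kappa\}$ uniformly and performs the level-$j$ measurement. Accept an outcome $(j,W)$ with probability $1/\binom dj$. Then each block yields a sample of $P_X$ with probability $\gtrsim1$, where $X=\rho$ has spectrum $\asymp x$.

For $k\geq k_0$, we magnify the small eigenvalues by filtering out the large ones. Isolating small eigenvalues with a preliminary estimate is a familiar idea from adaptive tomography \cite{Mahler13,Chen23}. Here it is used only inside a block, so the result is one fixed measurement on $k$ copies.

We need an unbiased estimator of the kind found by Pelecanos, Spilecki, and Wright \cite{PSW25}. By Theorem~1.7 of Ref.~\cite{PSTW25}, there is a measurement on $b$ copies whose outcome is a Hermitian operator $\tilde\rho$ with
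\begin{equation}
\E\tilde\rho=\rho,\qquad\operatorname{Var}\tr(O\tilde\rho)\leq\frac2b\tr(\rho O^2)+\frac d{b^2}\tr(O^2)
\end{equation}
for all Hermitian $O$. Take $b=\lfloor(k-d)/2\rfloor\geq k/4$, and put $R=k\rho$ and $T=1+R$. Then
\begin{equation}\label{eq:var}
\operatorname{Var}\tr(Ok\tilde\rho)\lesssim\tr(TO^2),\qquad\E g_T(k\tilde\rho-R)\lesssim1,
\end{equation}
where the second bound follows from the first, entry by entry, in an eigenbasis of $T$.

For Hermitian $Z$, let $\mathcal P(Z)$ minimize $g_{T'}(Z-T')$ over all $T'=1+k\sigma$ with $\sigma$ a state. By Eq.~\eqref{eq:g}, $g_T$ decreases as $T$ increases. Equation~\eqref{eq:B2} and the triangle inequality for $\sqrt{g_{T+\mathcal P(Z)}}$ thus give
\begin{equation}\label{eq:proj}
B^2(\mathcal P(Z),T)\leq16\,g_T(Z-T).
\end{equation}

The measurement $M_k$ has three steps, and all intermediate results are recorded.
\begin{enumerate}
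\item Obtain $\tilde\rho$ from $b$ copies. Put $\tilde T=\mathcal P(1+k\tilde\rho)$ and $A=\tilde T^{-1/2}\leq1$.
\item Choose $j\in\{0,\ldots,d\}$ uniformly. Send each of $b+j$ further copies through the filter with Kraus operators $A$ (pass) and $\sqrt{1-A^2}$ (fail).
\item If exactly $j$ copies pass, perform the level-$j$ measurement on them.
\end{enumerate}
Given $\tilde T$, the outcome $(j,W)$ has density
\begin{equation}\label{eq:density}
\frac{k^{-j}}{d+1}\binom{b+j}j\binom dj\bigl[1-\tr(\rho\tilde T^{-1})\bigr]^b\det(ARA)_W.
\end{equation}
The known factor in front of the bracket is $\asymp1$.

Different blocks use different filters. Because every subspace is an outcome, they can be converted to a common filter by data processing. Let $T_*\geq1$ be a reference operator and $K$ a constant, and put $X=T_*^{-1/2}RT_*^{-1/2}$. Discard the block unless $T_*/K\leq\tilde T\leq KT_*$. Otherwise replace $W$ by $GW$, where $G=T_*^{1/2}A$. We have
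\begin{equation}
\det(ARA)_W=\det(G^\dag G)_W\,\det X_{GW}.
\end{equation}
Since $1/K\leq G^\dag G\leq K$, both the first factor and the Jacobian of $W\mapsto GW$ are $\asymp1$. The new outcome therefore has density $w[1-\tr(\rho\tilde T^{-1})]^b\det X_W$, where $w$ is a known function of $(G,j,W)$ that is bounded below by a constant $w_0>0$. Accept it with probability $w_0/w$. The bracket does not depend on $(j,W)$, so an accepted outcome has exactly the distribution $P_X$.

Call $T_*$ \emph{good} if $B(T,T_*)\leq1$. In that case $T/4\leq T_*\leq4T$ by Eq.~\eqref{eq:B1}. The operator $X$ has the same spectrum as $R^{1/2}T_*^{-1}R^{1/2}$, so $X\leq4$ and its spectrum is $\asymp x$. By Eqs.~\eqref{eq:B1}, \eqref{eq:var}, \eqref{eq:proj}, and Markov's inequality, we can fix $K$ so that the block is kept with probability at least $1/2$. A kept block has $\tr(\rho\tilde T^{-1})\leq4Kd/k$. With $k_0\geq8Kd$, the $b$th power in Eq.~\eqref{eq:density} is $\gtrsim1$. Hence, for any good $T_*$, each block yields a sample of $P_X$ with probability $\gtrsim1$.

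\begin{proof}[Proof of Eq.~\eqref{eq:local}]
For $k\geq k_0$, fix $T_*$ equal to the value of $T$ at the state under consideration. A perturbation $\Delta$ of $\rho$ changes $X$ by $\Delta_X=kT_*^{-1/2}\Delta T_*^{-1/2}$. Data processing cannot increase the Fisher information, so $I_\rho$ is $\gtrsim$ the Fisher information of $P_X$. Letting $X'\to X$ in Lemma~\ref{lem:stable} gives
\begin{equation}
I_\rho(\Delta)\gtrsim\Phi_k(\lambda)\,g_X(\Delta_X).
\end{equation}
For $k<k_0$ the same bound holds with $X=\rho$ and $\Delta_X=\Delta$, and we are done. For $k\geq k_0$, the Cram\'er-Rao inequality and Eqs.~\eqref{eq:g} and \eqref{eq:var} also give $I_\rho(\Delta)\gtrsim g_T(k\Delta)$. The infinitesimal form of Eq.~\eqref{eq:B3} is $kg_\rho(\Delta)=g_R(k\Delta)\lesssim g_T(k\Delta)+g_X(\Delta_X)$. Since $\Phi_k\leq d$, this completes the proof of Theorem~\ref{thm:local}.
\end{proof}

\subsection{State reconstruction}

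Suppose that $\rho$ has rank at most $r$, where $r=d$ is allowed. Perform $M_k$ on $n=\lfloor N/k\rfloor$ blocks. For $k\geq k_0$, average $\tilde\rho$ over the first $\lceil n/2\rceil$ blocks to obtain $\bar\rho$, and set $T_*=\mathcal P(1+k\bar\rho)$. Equations~\eqref{eq:var} and \eqref{eq:proj} give $\E B^2(T,T_*)\lesssim1/n$.

Process the data of the other blocks with this $T_*$, and compute $\hat X$ from the $\nu$ accepted samples. Given a good $T_*$, the number $\nu$ is binomial with success probability $\gtrsim1$, so $\E(\nu+1)^{-1}\lesssim1/n$. Finally, let $\hat\rho$ be a state that minimizes
\begin{equation}
\Psi(\sigma)=B^2(1+k\sigma,T_*)+\min\bigl\{1,B^2\bigl(kT_*^{-1/2}\sigma T_*^{-1/2},\hat X\bigr)\bigr\}.
\end{equation}
We claim that $kB^2(\rho,\hat\rho)=B^2(k\rho,k\hat\rho)\lesssim\Psi(\rho)$. If $\Psi(\rho)<1$, then $T_*$ is good, and the claim follows from $\Psi(\hat\rho)\leq\Psi(\rho)$, the triangle inequality, and Eq.~\eqref{eq:B3}. Otherwise Eq.~\eqref{eq:B1} gives $B(k\rho,k\hat\rho)\leq2\sqrt d+2\sqrt{\Psi(\rho)}$, which also suffices.

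When $T_*$ is not good, $\Psi(\rho)\leq2B^2(T,T_*)$. Writing $\E'$ for the expectation restricted to the event that $T_*$ is good, we conclude that
\begin{equation}\label{eq:reduction}
k\,\E B^2(\rho,\hat\rho)\lesssim\frac1n+\E'B^2(X,\hat X),\qquad\E'h^2(X,\hat X)\lesssim\frac1n.
\end{equation}
For $k<k_0$ these bounds hold with $X=\rho$ and $\E'=\E$, if $\hat\rho$ is a state nearest to $\hat X$.

By Lemma~\ref{lem:stable} and monotonicity, $B^2(X,\hat X)\lesssim t+h^2(X,\hat X)/\sum_{j\leq\kappa}\phi_j(x+t)$ for every $t>0$ on the good event. The choice $t=\min\{1,k\epsilon\}$ gives
\begin{equation}\label{eq:oracle}
\E B^2(\rho,\hat\rho)\lesssim\epsilon+\frac1{N\Phi_k(\lambda+\epsilon)}\qquad\text{for every }\epsilon>0.
\end{equation}
Neither the measurement nor the estimator depends on $\lambda$ or $\epsilon$.

\section{\label{sec:rates}Worst-case and average errors}

In this section we deduce Theorems~\ref{thm:minimax} and \ref{thm:Bayes} by optimizing and integrating over the spectrum.

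\subsection{The hardest spectra}

Put $\gamma_r=2^{2-r}$, so that $\alpha_r=1/(2-\gamma_r)$. Define the nondecreasing function $\psi_r(t)=[t\Lambda(t)]^{1-\gamma_r}$ for $t\leq1$, with $\psi_r(t)=1$ for $t>1$.

\begin{lemma}\label{lem:hard}
If $y_1=1$ and $y_d=t$, then $\sum_{j=1}^d\phi_j(y)\gtrsim\psi_d(t)$. The reverse bound holds for $y_j=[t\Lambda(t)]^{2^{j-d}}$, $2\leq j<d$.
\end{lemma}

\begin{proof}
For the stated vector, substitution and $L_j\leq\Lambda(t)$ give $\phi_j\leq\psi_d(t)$ for all $j$. The lower bound is immediate for $d=2$, since $\phi_2=1$.

For $d\geq3$, abbreviate $\gamma=\gamma_d$ and $\Lambda=\Lambda(t)$. The powers of $y_2,\ldots,y_{d-1}$ cancel in the weighted geometric mean
\begin{equation}\label{eq:mean}
\phi_d^{\,\gamma}\prod_{j=2}^{d-1}\phi_j^{\,2^{1-j}}=t^{1-\gamma}\prod_{j=2}^{d-1}L_j^{2^{1-j}}.
\end{equation}
We may assume that $\phi_j\leq\Lambda t^{1-\gamma}$ for all $j$. Equation~\eqref{eq:mean} then forces $\phi_j\geq\Lambda^{-C}t^{1-\gamma}$ for $j\geq2$. Now
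\begin{equation}
\phi_2=\frac{tL_2}{y_2},\qquad\frac{\phi_j}{\phi_{j+1}}=\frac{L_j\,y_{j+1}}{L_{j+1}\,y_j^2}.
\end{equation}
The first identity gives $y_2\leq\Lambda^Ct^\gamma$. The second then gives $y_{j+1}/y_j\leq\Lambda^Ct^\gamma$ for $2\leq j<d$, with a larger $C$. Thus $L_j\gtrsim\Lambda$ for these $j$, and the right side of Eq.~\eqref{eq:mean} is $\gtrsim\psi_d(t)$.
\end{proof}

Lemmas~\ref{lem:stable} and \ref{lem:hard} give the case $r=d$ of the next lemma. Appendix~\ref{app:rank} reduces the general case to this one.

\begin{lemma}\label{lem:rank}
Let $2\leq r\leq\kappa$, and let $X,X'\in\mathcal X_r$ with $\|X\|\gtrsim1$ and $\delta=B^2(X,X')>0$. Then $h^2(X,X')\gtrsim\delta\,\psi_r(\delta)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
Let $\epsilon_*$ be the right side of Eq.~\eqref{eq:variational}. Lemma~\ref{lem:two}, with the largest permitted $\tau$, gives $\mathcal R_d\gtrsim\epsilon_*$. For the converse, put $\epsilon=4\epsilon_*$. We may assume $d\epsilon\leq1$, because $B^2\leq2$ for states. For any $\lambda$, the spectrum $(\lambda+\epsilon)/(1+d\epsilon)$ then has smallest entry greater than $\epsilon_*$. The definition of $\epsilon_*$ implies $1/[N\Phi_k(\lambda+\epsilon)]\lesssim\epsilon_*$, and Eq.~\eqref{eq:oracle} gives $\mathcal R_d\lesssim\epsilon_*$.

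Next let $k\geq r$ and $t=n^{-\alpha_r}(1+\ln n)^{\alpha_r-1}$. Then $nt\psi_r(t)\asymp1$, and $t/k$ has the order stated in Eq.~\eqref{eq:rate}. Lemma~\ref{lem:rank} gives $B^2(X,\hat X)\lesssim t+h^2(X,\hat X)/\psi_r(t)$, so $\mathcal R_r\lesssim t/k$ by Eq.~\eqref{eq:reduction}. For every $k$ we have $\Phi_k\geq\phi_1(x)\gtrsim\lambda_d$, and hence $\mathcal R_r\leq\mathcal R_d\lesssim N^{-1/2}$.

For the remaining lower bounds we may take $r=d$, by restricting to states on a fixed $r$-dimensional subspace. If $k\geq d$, take the extremal vector $y$ of Lemma~\ref{lem:hard} with the above $t$. Set $\lambda_j=y_j/(dk)$ for $j\geq2$, and fix $\lambda_1$ by normalization. Then $x\asymp y$, and Eq.~\eqref{eq:variational} gives $\mathcal R_d\gtrsim t/k$. If $k<d$, take $\lambda_1=\cdots=\lambda_{d-1}$. Then $\Phi_k\asymp\lambda_d$ for $k\leq d-2$ and $\Phi_{d-1}\asymp\lambda_d\Lambda(\lambda_d)$. Optimization over $\lambda_d$ completes the proof.
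\end{proof}

\subsection{Average over a prior}

\begin{proof}[Proof of Theorem~\ref{thm:Bayes}]
Both priors are unitarily invariant. The eigenvalue densities of the Bures and Hilbert-Schmidt priors are proportional to \cite{Bengtsson06}
\begin{equation}
\prod_i\lambda_i^{-1/2}\prod_{i<j}\frac{(\lambda_i-\lambda_j)^2}{\lambda_i+\lambda_j}\qquad\text{and}\qquad\prod_{i<j}(\lambda_i-\lambda_j)^2.
\end{equation}
Put $a=1/2$ and $a=1$, respectively. Each density is $\lesssim(\lambda_2\cdots\lambda_{d-1})^{1/2}\lambda_d^{a-1}$. Let $\chi(t)$ equal $t$, $t\Lambda(t)$, or 1 according as $k\leq d-2$, $k=d-1$, or $k\geq d$. We show that the least average risk is
\begin{equation}\label{eq:integral}
\asymp\int_0^1\min\Bigl\{t,\frac1{N\chi(t)}\Bigr\}\,t^{a-1}\,\rmd t.
\end{equation}
Evaluation of this integral gives the table.

Keeping the term $j=1$, $d-1$, or $d$ in Eq.~\eqref{eq:Phi}, respectively, gives $\Phi_k(\lambda)\gtrsim\lambda_2\cdots\lambda_{d-1}\,\chi(\lambda_d)$. Let $\epsilon_0$ solve $N\epsilon_0\chi(\epsilon_0)=1$. Apply Eq.~\eqref{eq:oracle} with $\epsilon=\epsilon_0$ if $\lambda_d\leq\epsilon_0$, and with $\epsilon\to0$ otherwise. The risk is then $\lesssim(\lambda_2\cdots\lambda_{d-1})^{-1}\min\{\epsilon_0,1/[N\chi(\lambda_d)]\}$. Since $\lambda_i^{-1/2}$ is integrable, the upper bound in Eq.~\eqref{eq:integral} follows.

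For the lower bound, keep $\lambda_1,\ldots,\lambda_{d-1}$ near fixed distinct positive values that sum to 1. In this region the prior density is $\asymp\lambda_d^{a-1}$, and $\Phi_k\lesssim\chi(\lambda_d)$. On each dyadic shell $t\leq\lambda_d<2t$ with $t$ below a small constant, apply Lemma~\ref{lem:two} with $\tau=c\min\{t,\sqrt{t/[N\chi(t)]}\}$. The map $\lambda\mapsto\lambda'$ is affine on the shell, has Jacobian $\asymp1$, and changes the density by a bounded factor. Its image lies in $t/2\leq\lambda'_d<2t$, so the images have bounded overlap. The average risk is therefore $\gtrsim\sum_tt^a\min\{t,1/[N\chi(t)]\}$, which has the order of the integral.
\end{proof}

\subsection{Significance of overcompleteness}

The logarithmic gain in Eq.~\eqref{eq:rate} cannot be obtained by repeating one measurement with finitely many outcomes. For such a measurement on $k\geq d$ copies, the decomposition in Appendix~\ref{app:info}, with $l=k$ and $y=\lambda$, involves finitely many vectors. Choose $U$ so that each of them, after rotation, has nonzero overlap with the highest weight vector of its representation. The ratios $\|f_a\|^2/\|f\|^2$ in that appendix are then bounded uniformly in $\lambda$. For this eigenbasis, Lemmas~\ref{lem:block} and \ref{lem:two} hold with every $L_j$ replaced by 1 and with constants that depend on the measurement. The spectra $\lambda_j\asymp t^{2^{j-d}}$, $j\geq2$, now give a worst-case risk of order at least $N^{-\alpha_d}$. For $d\geq3$, an unbounded number of outcomes is thus necessary for the optimal rate.

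\section{\label{sec:summary}Summary}

We have determined, up to factors depending only on the dimension, how well nonadaptive measurements on $k$ copies estimate a quantum state in the Bures distance. One function $\Phi_k$ of the spectrum gives the scaled MSB, the minimax risk, and the Bayesian risk. The limit is attained by covariant measurements on antisymmetric subspaces, preceded by a filter when $k$ is large.

Collective measurements on $d$ copies restore the scaling $1/N$ on average, and fewer copies do not. Beyond the qubit, they fail to restore it in the worst case unless a constant fraction of the whole sample is measured jointly. The obstruction comes from spectra in which each small eigenvalue is about the square of the preceding one. The constants in our bounds, and the design of computationally efficient estimators that attain these rates, are not addressed here.

\appendix

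\section{\label{app:Bures}Properties of the Bures distance}

Take optimal factors $S=AA^\dag$ and $T=A'A'^\dag$. The factors $KA$ and $KA'$ give the first bound in Eq.~\eqref{eq:B1}. The factors $(A,0)$ and $(A,\sqrt t)$ give the second. The third follows from $\|A^\dag v\|\leq\|A'^\dag v\|+B(S,T)$ for unit vectors $v$.

Since $S-T=(A-A')A^\dag+A'(A-A')^\dag$, we have $\tr[O(S-T)]\leq B(S,T)\sqrt{2\tr[(S+T)O^2]}$. With Eq.~\eqref{eq:g}, this proves the first half of Eq.~\eqref{eq:B2}. On the segment between the two operators, $uS+(1-u)T\geq\min\{u,1-u\}(S+T)$. The length of the segment in the metric $g/2$ is therefore at most $2\sqrt{g_{S+T}(S-T)}$, which proves the second half.

For Eq.~\eqref{eq:B3}, let $P$ be the spectral projector of $R+R'$ for $[0,1]$, and put $\Delta=R-R'$. Splitting the sum in Eq.~\eqref{eq:g} gives
\begin{equation}
g_{R+R'}(\Delta)\leq5g_{R+R'+2}(\Delta)+g_{P(R+R')P}(P\Delta P)\leq5B^2(1+R,1+R')+B^2(PRP,PR'P).
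\end{equation}
Now apply Eq.~\eqref{eq:B1} to the last term with $K=PT_*^{1/2}$, for which $\|K\|^2=\|PT_*P\|\leq8$.

\section{\label{app:info}Proof of Lemma~\ref{lem:info}}

We use standard facts about representations of the unitary group \cite{Goodman09}. Let $V_\mu\subseteq(\mathbb C^m)^{\otimes l}$ be an irreducible representation whose Young diagram $\mu$ has $j\leq\min\{l,m\}$ rows. For a matrix $A$, write $[A]$ for the action of $A^{\otimes l}$ on $V_\mu$, and $\hat A$ for the action of $A$ summed over the copies. Put $E_{ab}=\ket a\bra b$.

By Schur-Weyl duality and the spectral theorem, $p$ is a positive combination, of total weight $\tr\Pi$, of functions
\begin{equation}
\|f(U)\|^2,\qquad f(U)=[Y^{1/2}U]\xi,
\end{equation}
where $\xi$ is a unit vector in some $V_\mu$. By subadditivity of $u^2/p$, it suffices to treat $p=\|f\|^2$ and to prove the bound $C^l\phi_j(y)/y_m$. Write $\dot p=\partial p/\partial y_m$ and $y^\mu=\prod_iy_i^{\mu_i}$. Then
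\begin{equation}
y_m\dot p=\bra f\hat E_{mm}\ket f,\qquad p\leq\|[Y]\|=y^\mu\leq d^ly_1\cdots y_j.
\end{equation}
If $j=m$, then $\dot p^2/p\leq l^2y^\mu/y_m^2$, as required. From now on, $j<m$.

\emph{Step 1: reduction to rotations.} We claim that on $V_\mu$,
\begin{equation}\label{eq:Casimir}
\hat E_{mm}\leq\sum_{a\leq j}\hat E_{ma}\hat E_{am}.
\end{equation}
Restrict $V_\mu$ to the group $\mathrm U(j+1)$ of the basis vectors $1,\ldots,j,m$, and further to $\mathrm U(j)$. The components are labeled by diagrams $\nu,\nu'$ with at most $j$ rows and with $\nu_a\geq\nu'_a\geq\nu_{a+1}$. Put $q_a=\nu_a-\nu'_a$ and $q=\sum_aq_a$, so that $\hat E_{mm}=q$ on the component. The Casimir operator $\sum_{a,b}\hat E_{ab}\hat E_{ba}$ of $\mathrm U(s)$ has eigenvalue $\sum_a\nu_a(\nu_a+s+1-2a)$. Subtracting the two Casimir operators and using $\hat E_{am}\hat E_{ma}=\hat E_{ma}\hat E_{am}+\hat E_{aa}-\hat E_{mm}$, we find
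\begin{equation}
2\sum_{a\leq j}\hat E_{ma}\hat E_{am}=\sum_{a\leq j}q_a(\nu_a+\nu'_a+2j+2-2a)-q^2.
\end{equation}
Interlacing gives $\sum_{b>a}q_b\leq\nu_{a+1}\leq\nu'_a$, so that $q^2\leq\sum_aq_a(q_a+2\nu'_a)=\sum_aq_a(\nu_a+\nu'_a)$. The right side above is thus at least $2q$, which proves Eq.~\eqref{eq:Casimir}.

Define $f_a(U)=[Y^{1/2}]\hat E_{am}[U]\xi$. Then $\hat E_{am}f=\sqrt{y_m/y_a}\,f_a$ and $\|f_a\|^2\leq l^2y^\mu$. Equation~\eqref{eq:Casimir} gives $0\leq\dot p\leq\sum_{a\leq j}\|f_a\|^2/y_a$, and hence
\begin{equation}
\frac{\dot p^2}p\leq jl^2y^\mu\sum_{a\leq j}\frac1{y_a^2}\frac{\|f_a\|^2}{\|f\|^2}.
\end{equation}
Since $\Lambda(y_{j+1}/y_a)/y_a^2\leq L_j/y_j^2$ for $a\leq j$, it remains to prove
\begin{equation}\label{eq:ratio}
\E_U\frac{\|f_a\|^2}{\|f\|^2}\leq C^l\Lambda(y_{j+1}/y_a).
\end{equation}

\emph{Step 2: reduction to one complex variable.} Fix $a\leq j$. For $|z|\leq1$, put $\beta=\sqrt{1+|z|^2}$ and let $U_z$ act on the span of $\ket a,\ket m$ as
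\begin{equation}
U_z=\frac1\beta\begin{pmatrix}1&z\\-\bar z&1\end{pmatrix}=Q\,(1+zE_{am}),\qquad Q=\begin{pmatrix}1/\beta&0\\-\bar z/\beta&\beta\end{pmatrix}.
\end{equation}
Both $U_z$ and $Q$ act as the identity on the other basis vectors. The vector $F(z)=[Y^{1/2}(1+zE_{am})U]\xi$ is a polynomial in $z$ of degree at most $l$.

Conjugation by $Y^{1/2}$ does not increase the entries of a lower triangular matrix. Hence $\tilde Q=Y^{1/2}QY^{-1/2}$ and its inverse are bounded. Moreover, $Q^{-1}E_{am}Q-\beta^2E_{am}$ is bounded and lower triangular, so its conjugate $Z$ by $Y^{1/2}$ is bounded. Direct substitution gives
\begin{equation}\label{eq:F}
f(U_zU)=[\tilde Q]F(z),\qquad f_a(U_zU)=[\tilde Q]\bigl(\beta^2F'(z)+\hat ZF(z)\bigr).
\end{equation}
The ratio in Eq.~\eqref{eq:ratio}, evaluated at $U_zU$, is thus at most $C^l(1+\|F'\|^2/\|F\|^2)$.

Let $F_-$ and $F_+$ be the minimum and maximum of $\|F\|$ on the unit disk. A nonconstant component $F_i$ takes each value at most $l$ times. The change of variables $w=F_i(z)$ in each component gives
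\begin{equation}\label{eq:area}
\int_{|z|\leq1}\frac{\|F'\|^2}{\|F\|^2}\,\rmd^2z\leq l\dim V_\mu\int_{|w|\leq F_+}\frac{\rmd^2w}{\max\{|w|,F_-\}^2}\leq C^l\Bigl(1+\ln\frac{F_+}{F_-}\Bigr).
\end{equation}

\emph{Step 3: bounding the logarithm.} There is a vector $v$ in the unitary orbit of the unit highest weight vector such that
\begin{equation}\label{eq:floor}
\|f(U_zU)\|^2\geq(y_{j+1}/y_a)^l\,y^\mu\,\omega(U),\qquad\omega(U)=|\bra v[U]\ket\xi|^2.
\end{equation}
If $j+1<m$, take the weight vector that places $\mu_1,\ldots,\mu_j$, in order, on the indices $\{1,\ldots,j+1\}\setminus\{a\}$. It is fixed by $[U_z]$, and its eigenvalue under $[Y]$ is at least $(y_{j+1}/y_a)^ly^\mu$. If $j+1=m$, take the highest weight vector itself and use $U_z^\dag YU_z\geq(y_m/y_a)Y$. Equations~\eqref{eq:F} and \eqref{eq:floor}, together with $\|f\|^2\leq y^\mu$, imply
\begin{equation}\label{eq:log}
\ln(F_+/F_-)\lesssim l\Lambda(y_{j+1}/y_a)-\ln\omega(U).
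\end{equation}

The Carbery-Wright inequality \cite{Carbery01} states that a nonzero polynomial $\Omega$ of degree $s$ in Gaussian variables satisfies $\Pr(|\Omega|\leq t\,\E|\Omega|)\leq Cs\,t^{1/s}$, with $C$ absolute. Integration gives $\ln\E|\Omega|-\E\ln|\Omega|\leq Cs^2$. Apply this bound to $\Omega(G)=|\bra\xi[G]\ket{v_0}|^2$, where $v_0$ is the highest weight vector and $G$ is a standard complex Gaussian matrix. In the QR decomposition of $G$, the unitary factor is Haar random and independent of the triangular factor, which acts on $v_0$ as a scalar. Thus $\Omega$ is distributed as $\omega$ times an independent positive variable. By Jensen's inequality, $\ln\E\omega-\E\ln\omega\leq Cl^2$. Since $\E\omega=1/\dim V_\mu\geq d^{-l}$, we obtain $-\E\ln\omega\lesssim l^2$.

For each $z$, the matrix $U_zU$ is Haar random. Averaging over the unit disk and using Eqs.~\eqref{eq:area} and \eqref{eq:log} proves Eq.~\eqref{eq:ratio}. \qed

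\section{\label{app:stable}Proof of Lemma~\ref{lem:stable}}

Fix $j\leq\kappa$ and write $h=h(X,X')$. It suffices to show that $\delta\lesssim h^2/\phi_j(z+\delta)$.

\emph{Step 1: regularization.} Put $\eta=\delta/(16d)\lesssim1$, $Y=X+\eta$, and $Y'=X'+\eta$. By Eq.~\eqref{eq:B1}, $B^2(Y,Y')\asymp\delta$ and $Y'\lesssim Y$. For $W$ of dimension $i$,
\begin{equation}
\det Y_W=\sum_{l=0}^i\binom il\eta^{i-l}\,\E_{W_l}\det X_{W_l},
\end{equation}
where $W_l$ is a uniformly random $l$-dimensional subspace of $W$. The function $(\sqrt p-\sqrt{p'})^2$ is jointly convex and homogeneous, so $h(Y,Y')\lesssim h$.

Choose a basis in which $Y=\diag(y)$, with $y=z+\eta\asymp z+\delta$. Put $D_i=y_1\cdots y_i$ and $u_i(W)=\det Y'_W-\det Y_W$, with $D_0=1$ and $u_0=0$. For $i\leq j$ we have $\det Y'_W\lesssim\det Y_W\leq D_i$, and therefore
\begin{equation}\label{eq:sup}
\int\frac{u_i(W)^2}{\det Y_W}\,\rmd W\lesssim h^2,\qquad\sup_W|u_i(W)|\lesssim h\sqrt{D_i}.
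\end{equation}
The second bound follows from the first because $u_i$ belongs to a fixed finite-dimensional space of continuous functions, on which all norms are equivalent.

\emph{Step 2: a logarithmic improvement.} Let $j<d$, and let $W$ be spanned by $\ket1,\ldots,\ket{j-1}$ and a unit vector $v$ orthogonal to $\ket1,\ldots,\ket j$. We claim that
\begin{equation}\label{eq:gain}
|u_j(W)|\lesssim h\sqrt{D_j/L_j}.
\end{equation}
This extends the logarithmic divergence of the Fisher information found in Ref.~\cite{Zhu14} for $j=1$.

For a $d\times j$ matrix $G$, put $u(G)=\det(G^\dag Y'G)-\det(G^\dag YG)=\det(G^\dag G)\,u_j(\operatorname{ran}G)$. If $G$ is standard complex Gaussian, its range is Haar random and independent of $G^\dag G$. Hence $\E[u(G)^2/\det(G^\dag YG)]\lesssim h^2$.

Let $\zeta$ be the top $j\times j$ minor of $G$, and let $w$ collect all entries other than $G_{jj}$. Restrict $w$ to the polydisk on which the leading $(j-1)\times(j-1)$ block is entrywise within $1/(2d)$ of the identity and the other entries have modulus at most 1. There $\zeta$ is affine in $G_{jj}$, with slope of modulus $\asymp1$. So $(\zeta,w)$ are coordinates, and for $|\zeta|\leq1$ the matrix $G$ is bounded and their density is $\gtrsim1$. On this region the Cauchy-Binet formula gives
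\begin{equation}
\det(G^\dag YG)\lesssim D_j(|\zeta|^2+s),\qquad s=y_{j+1}/y_j.
\end{equation}
By Eq.~\eqref{eq:sup}, the polynomial $u$ has coefficients $\lesssim h\sqrt{D_j}$, so $u(0,w)^2\lesssim u(\zeta,w)^2+|\zeta|^2h^2D_j$. Dividing by $|\zeta|^2+s$ and integrating, we obtain
\begin{equation}
\ln(1+1/s)\int u(0,w)^2\,\rmd w\lesssim h^2D_j.
\end{equation}
Here $\ln(1+1/s)\asymp L_j$. The functions $u(0,\cdot)$ again lie in a fixed finite-dimensional space, so $\sup_wu(0,w)^2\lesssim h^2D_j/L_j$. The matrix with columns $\ket1,\ldots,\ket{j-1},v$ lies in the region and has $\zeta=0$. This proves Eq.~\eqref{eq:gain}.

\emph{Step 3: comparison of Cholesky factors.} Put $\theta=h^2/D_{j-1}$, and note that $\theta\leq h^2/\phi_j(y)$. If $\theta\geq c\delta$, we are done. Otherwise $h^2\lesssim cD_i$ for all $i\leq j$, because $\delta\lesssim y_j$ and $y_1\lesssim1$. For small $c$, Eq.~\eqref{eq:sup} then shows that the leading principal minors $D'_i$ of $Y'$ satisfy $D'_i\asymp D_i$ for $i\leq j$.

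Let $S_i$ be the Schur complement of the leading $(i-1)\times(i-1)$ block of $Y'$, and put $Y_i=\diag(y_i,\ldots,y_d)$. Both act on the span of $\ket i,\ldots,\ket d$. For a unit vector $v$ in this span, let $W$ be spanned by $\ket1,\ldots,\ket{i-1},v$. Then $\det Y'_W=D'_{i-1}\bra vS_i\ket v$, so
\begin{equation}
\bra v(S_i-Y_i)\ket v=\frac{u_i(W)-(D'_{i-1}-D_{i-1})\bra vY\ket v}{D'_{i-1}}.
\end{equation}
Let $P$ project onto the span of $\ket{j+1},\ldots,\ket d$. Equations~\eqref{eq:sup} and \eqref{eq:gain}, with $y_{j+1}^2\lesssim y_j/L_j$, give
\begin{equation}\label{eq:Schur}
\|S_i-Y_i\|^2\lesssim\frac{h^2y_i}{D_{i-1}}\lesssim\theta y_i\quad(i\leq j),\qquad\|P(S_j-Y_j)P\|^2\lesssim\frac{\theta y_j}{L_j}.
\end{equation}

The Cholesky columns of $Y'$ are $v_i=S_i\ket i/\sqrt{\bra iS_i\ket i}$, and $Y'=\sum_{i\leq j}v_iv_i^\dag+S_{j+1}$. Since $\bra iS_i\ket i=D'_i/D'_{i-1}\asymp y_i$, Eq.~\eqref{eq:Schur} gives $\|v_i-\sqrt{y_i}\ket i\|^2\lesssim\theta$. If $j=d$, this already yields $\delta\lesssim\theta$.

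If $j<d$, then $S_{j+1}=P(S_j-v_jv_j^\dag)P$ and $\|Pv_j\|^2\lesssim\theta$, so that $\|S_{j+1}-Y_{j+1}\|^2\lesssim\theta y_j/L_j+\theta^2$. Concatenating factors and using Eq.~\eqref{eq:B2}, we find
\begin{equation}
\delta\lesssim\theta+B^2(S_{j+1},Y_{j+1})\lesssim\theta+\frac{\theta y_j}{y_dL_j}+\frac{\theta^2}{y_d}.
\end{equation}
The middle term equals $h^2/\phi_j(y)$. The last term is $\lesssim\theta$, because $\theta<c\delta\lesssim y_d$. \qed

\section{\label{app:rank}Proof of Lemma~\ref{lem:rank}}

Let $r<d$, $T=X+X'$, and $\Delta=X-X'$. Work in a basis in which $T=\diag(t_1,\ldots,t_d)$ with decreasing entries. By continuity we may assume $t_r>0$. Subscripts 1 and 2 on operators refer to the first $r$ and the last $d-r$ basis vectors.

We first show that
\begin{equation}\label{eq:lowrank}
\delta\lesssim\Gamma:=\sum_{a\leq r}\sum_{b\geq a}\frac{|\Delta_{ab}|^2}{t_a}.
\end{equation}
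By Eq.~\eqref{eq:B2}, $\delta\lesssim\Gamma+B^2(X_{22},X'_{22})\lesssim\Gamma+t_{r+1}$. Suppose $t_{r+1}>0$. The leading $(r+1)\times(r+1)$ blocks of $X$ and $X'$ are both singular. Hence the matrix $(\Delta_{ab}/\sqrt{t_at_b})_{a,b\leq r+1}$ has both $-1$ and $1$ as eigenvalues. Setting its last diagonal entry to zero is a change of rank at most one, so the norm remains at least 1. Thus $|\Delta_{ab}|^2\gtrsim t_at_b$ for some $a\leq r$ and $a\leq b\leq r+1$. This gives $\Gamma\gtrsim t_{r+1}$ and proves Eq.~\eqref{eq:lowrank}.

Now let $K=(1,Z)$, where $Z$ is an $r\times(d-r)$ matrix with $\|Z\|\leq1$, and let $V$ be the range of $K^\dag$. We have $1\leq KK^\dag\leq2$ and $T_{11}\leq KTK^\dag\leq2T_{11}$. By Eqs.~\eqref{eq:B1} and \eqref{eq:B2},
\begin{equation}
B^2(X_V,X'_V)\gtrsim q(Z):=g_{T_{11}}\bigl(\Delta_{11}+\Delta_{12}Z^\dag+Z\Delta_{21}+Z\Delta_{22}Z^\dag\bigr).
\end{equation}
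The sum in Eq.~\eqref{eq:g} defines a squared norm on all matrices. Setting $Z=0$ isolates $\Delta_{11}$, and taking a Fourier coefficient in the phase of $Z$ isolates $\Delta_{12}Z^\dag$. The choices $Z=\ket r\bra b$, $b>r$, then show that $\sup q\gtrsim\Gamma\gtrsim\delta$.

Since $q$ is a nonnegative polynomial of degree at most 4, its mean on the unit ball is comparable to its supremum. So $q\gtrsim\delta$ on a set of volume $\gtrsim1$. The Haar measure on $r$-dimensional subspaces has density $\asymp1$ in the coordinates $Z$. Consequently, a set of subspaces $V$ of measure $\gtrsim1$ satisfies $\delta_V:=B^2(X_V,X'_V)\gtrsim\delta$ and $\|X_V+X'_V\|\gtrsim1$.

For these $V$, apply the case $r=d$ of the lemma in dimension $r$, exchanging $X_V$ and $X'_V$ if necessary. It gives $\sum_{j\leq r}h_j^2(X_V,X'_V)\gtrsim\delta_V\psi_r(\delta_V)\gtrsim\delta\psi_r(\delta)$. A uniformly random subspace of a Haar random $V$ is Haar random, so $h_j^2(X,X')=\E_Vh_j^2(X_V,X'_V)$ for $j\leq r$. Averaging over $V$ completes the proof. \qed

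\end{document}
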